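# Uniformly near-efficient regression by minimizing a scale, and its price in maximum bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much efficiency can be guaranteed, at all error distributions at once, by a positive-breakdown regression estimator that minimizes a scale of the residuals. For each $0<\eta<1$ we construct a location-free scale whose minimizer, the *least noise tolerance estimator* (LNT), is asymptotically normal with efficiency at least $1-\eta$ at every error distribution with finite Fisher information. Efficiency is measured against the Cramér–Rao bound. The carriers are independent of the errors and have finite fourth moments and a nonsingular covariance matrix. The errors need no symmetry, unimodality or moments. For carriers in general position the LNT has the maximal breakdown point. At the gaussian model its maximum bias under a fraction $0<\varepsilon<1/2$ of contamination is $O(\eta^{-1/(2-2\varepsilon)})$. We prove that this order is optimal as $\eta\to0$ among all smooth objective functions of the residual distribution with the same efficiency guarantee. For $\eta=0$ every such objective function has asymptotic breakdown point zero.

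**AMS Subject Classification:** 62F35, 62J05, 62G20.

**Key words and phrases:** Asymmetric errors; bias curve; breakdown point; efficiency; entropy.

## 1 INTRODUCTION

Consider i.i.d. observations from the linear model
$$y_i=\beta_0^tx_i+e_i,\qquad i=1,\dots,n .$$
The carriers $x_i\in\mathbb R^{p-1}$ ($p\ge2$) have distribution $G$ and are independent of the errors. The unknown error distribution $F$ absorbs the intercept and the scale. Put $r_i(\beta)=y_i-\beta^tx_i$. Many slope estimators have the form
$$\hat\beta=\operatorname*{argmin}_\beta\ s_n(r_1(\beta),\dots,r_n(\beta)),\tag{1.1}$$
where $s_n$ is a shift invariant scale estimator. The standard deviation gives least squares. The least median of squares estimator (Rousseeuw 1984) uses $s_{\rm LMS}$, the half-length of the shortest interval covering $h_p=[(n+p+1)/2]$ residuals.

Croux, Rousseeuw and Van Bael (1996) looked for an objective function that combines a 50% breakdown point, a low maxbias curve and good efficiency, and that also suits asymmetric errors. Their least trimmed median has a gaussian efficiency of about 23%. Generalized S-estimators (Croux, Rousseeuw and Hössjer 1994) do better, and $\tau$-estimators (Yohai and Zamar 1988) come arbitrarily close to 100%. Outside the class (1.1), Gervini and Yohai (2002) and Sun, Mao and Zhou (2021) combine a high breakdown point with full gaussian efficiency. The relation between bias and gaussian efficiency was studied by Yohai and Zamar (1997) and by Berrendero, Mendes and Tyler (2007).

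When $F$ is unknown and possibly skewed, the natural benchmark is the Cramér–Rao bound at $F$ itself. It is determined by the Fisher information $I(F)=\int\ell^2dF$, where $\ell=-f'/f$. The densities $\phi(t)(1+\frac12\sin\omega t)$ converge weakly to the standard normal density $\phi$ as $\omega\to\infty$, while their information diverges. Any estimator whose asymptotic variance is positive and weakly continuous at the normal therefore has worst-case efficiency zero.

Adaptive estimators (Stone 1975, Bickel 1982) reach the bound by correcting a preliminary estimate. Feng, Kao, Xu and Samworth (2024) attain the best variance available to convex losses. Wolsztynski, Thierry and Pronzato (2005) proposed to minimize the entropy of the residuals, a criterion which any point mass sends to $-\infty$. To our knowledge it was not known whether a positive-breakdown estimator of the form (1.1) can have a positive worst-case efficiency, nor what this would cost in bias. We answer both questions.

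Our scale measures how much gaussian noise must be added to the residuals to raise their entropy by a prescribed amount. Let $\phi_\tau$ be the $N(0,\tau^2)$ density. For any distribution $F$, let $f_\tau$ be the density $F*\phi_\tau$. For $\kappa\ge0$ and $0\le\delta<1$ define
$$J(F,\tau,\kappa)=\int\frac{f_\tau'(t)^2}{f_\tau(t)+\kappa}\,dt,\qquad D_\delta(F,\sigma)=\int_{\delta\sigma}^{\sigma}\tau\,J(F,\tau,\delta/\sigma)\,d\tau.\tag{1.2}$$
By de Bruijn's identity, $D_0(F,\sigma)$ is the entropy gained by adding $N(0,\sigma^2)$ noise. The regularized version $D_\delta$ increases to $D_0$ as $\delta\downarrow0$. We also use the pairwise quantities
$$P(F,\sigma)=E\,k_\sigma(X-X'),\qquad m(F,\sigma)=(1-4P(F,\sigma))_+,$$
where $k_\sigma(t)=e^{-t^2/(2\sigma^2)}$ and $X,X'$ are independent with distribution $F$.

Fix $0<\eta<1$ and define $R$ by $e^{2R}=1+131^2/\eta$. Fix a nonincreasing $C^3$ function $w$ with $w=1$ on $(-\infty,0]$ and $w=0$ on $[1,\infty)$. The *noise tolerance scale* is $S_\delta=U_\delta+W$, where
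$$U_\delta(F)^4=\int_0^\infty w(D_\delta(F,\sigma)-R)\,4\sigma^3d\sigma,\qquad W(F)^4=\int_0^\infty m(F,\sigma)^5\,4\sigma^3d\sigma.\tag{1.3}$$
The term $U_\delta$ provides the efficiency. The term $W$, a smoothed generalized S-scale, prevents implosion. The LNT estimator $\hat\beta_n$ is any global minimizer in (1.1) for
$$s_n(r_1,\dots,r_n)=S_{\delta_n}(F_n)+n^{-2}s_{\rm LMS}(r_1,\dots,r_n).\tag{1.4}$$
Here $F_n$ is the empirical distribution of the $r_i$, and $\delta_n$ is any fixed sequence with
$$0<\delta_n\le e^{-2R-11},\qquad\delta_n\to0,\qquad\log(1/\delta_n)=o(\log n).$$
The last term of (1.4) is needed only for the exact finite-sample breakdown point. The estimator is regression, scale and affine equivariant.

Section 2 gives the breakdown point of the LNT, and Section 3 bounds its maxbias curve. Section 4 shows that its efficiency is at least $1-\eta$ whenever $I(F)<\infty$. Section 5 proves a matching lower bound on the bias at the gaussian model, valid for all smooth objective functions. Section 6 discusses the scope of the results. The proofs are in the appendices.

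## 2 ROBUSTNESS AT FINITE SAMPLES

We start with the basic properties of (1.2) and (1.3).

**Lemma 1.** *Let $0\le\delta\le e^{-2R-11}$.*

*(a) Neither $D_\delta(F,\sigma)$ nor $P(F,\sigma)$ increases when $F$ is convolved with another distribution.*

*(b) $J(F,\tau,\kappa)\le(\tau^2+1/I(F))^{-1}$, and hence $D_\delta(F,\sigma)\le\frac12\log(1+\sigma^2I(F))$.*

*(c) Let $F=\lambda F_1+(1-\lambda)F_2$, where $\lambda>1/2$ and $F_1$ has variance at most $v^2$. Then*
$$U_\delta(F)\le2v\,e^{(R+5)/\lambda},\qquad W(F)\le2\lambda v/\sqrt{4\lambda^2-1},$$
*and each integrand in (1.3) vanishes when $\sigma$ exceeds the corresponding bound.*

*(d) $W(F)\ge\sigma\,m(F,\sigma)^{5/4}$ for all $\sigma>0$.*

The breakdown point $\varepsilon_n^*$ is the smallest fraction of observations whose replacement can make the minimizers unbounded or nonexistent. The carriers are in *general position* if any $p$ of them are affinely independent.

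**Theorem 1.** *If $n\ge p$ and the carriers are in general position, then the LNT exists and*
$$\varepsilon_n^*=\frac{[(n-p)/2]+1}{n}.$$

No regression equivariant estimator has a larger value.

## 3 MAXBIAS CURVES

We follow Martin, Yohai and Zamar (1989). Let $K_0$ be the model distribution of $(x,y)$, where we take $\beta_0=0$ by equivariance. Let $V_\varepsilon$ consist of all $K=(1-\varepsilon)K_0+\varepsilon K^*$ with $K^*$ arbitrary, and write $F_{K,\beta}$ for the distribution of $y-\beta^tx$ under $K$. For an objective functional $s$ put
$$B_\varepsilon(s)=\sup\Big\{\limsup_k|\beta_k|\ :\ K\in V_\varepsilon,\ \ s(F_{K,\beta_k})\to\inf_\beta s(F_{K,\beta})\Big\}.$$
The use of minimizing sequences avoids questions of existence. The *gaussian model* is the case where $G$ and $F$ are standard normal.

**Theorem 2.** *Suppose that $F$ has variance $v^2<\infty$ and that $G$ gives no mass to any affine hyperplane. For each $\varepsilon<1/2$ there is a constant $C$, depending only on $\varepsilon$ and $G$, such that*
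$$B_\varepsilon(S_0)\le C\,v\,\eta^{-1/(2-2\varepsilon)}.$$
*When sampling from any $K\in V_\varepsilon$, the same bound holds almost surely for $\limsup_n|\hat\beta_n|$. For standard normal carriers, $C$ does not depend on $p$.*

The bias is thus finite up to 50% contamination. The estimator itself does not depend on $\varepsilon$.

## 4 SCORE FUNCTIONS AND EFFICIENCIES

An estimator of type (1.1) with score function $\psi$ has an influence function proportional to $\psi(y)(x-Ex)/\int\psi'dF$, as in Croux, Rousseeuw and Van Bael (1996, Section 4). After an integration by parts, the corresponding efficiency is
$$\operatorname{eff}(\psi,F)=\frac{(\int\psi\ell\,dF)^2}{I(F)\int\psi^2dF}.\tag{4.1}$$
This is the squared cosine of the angle between $\psi$ and $\ell$ in $L^2(F)$. We denote the norm of that space by $\|\cdot\|$.

Assume that

**(F)** $F$ has a bounded density and $D_0(F,1)<\infty$.

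By Lemma 1(b) this holds whenever $I(F)<\infty$, since finite information also implies a bounded density. Define
$$\ell_{\tau,\kappa}=-\Big(\frac{f_\tau'}{f_\tau+\kappa}\Big)*\phi_\tau,\qquad\ell_{0,0}=\ell,\qquad\zeta_\sigma(t)=2\int k_\sigma'(t-y)\,dF(y),$$
$$d\mu_\delta(\sigma)=-\frac{w'(D_\delta(F,\sigma)-R)}{U_\delta(F)^3}\,\sigma^3d\sigma,\qquad\psi^W=-\frac{20}{W(F)^3}\int_0^\infty m(F,\sigma)^4\,\zeta_\sigma\,\sigma^3d\sigma .$$
The measure $\mu_\delta$ is nonnegative. The score function of $S_\delta$ at $F$ turns out to be
$$\psi_\delta=\int\big(\ell_{\delta\sigma,\delta/\sigma}-\ell_{\sigma,\delta/\sigma}\big)\,d\mu_\delta(\sigma)+\psi^W,\tag{4.2}$$
where the case $\delta=0$ requires $I(F)<\infty$. In that case the leading term is a multiple of $\ell$, and the next lemma controls the other terms uniformly in $F$.

**Lemma 2.** *If $I(F)<\infty$, then $\int\psi_0\ell\,dF>0$ and $\operatorname{eff}(\psi_0,F)\ge1-\eta$.*

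**Theorem 3.** *Suppose that $E|x|^4<\infty$ and that $\Sigma=\operatorname{Cov}(x)$ is nonsingular.*

*(a) If $I(F)<\infty$, then*
$$\sqrt n(\hat\beta_n-\beta_0)\ \xrightarrow{d}\ N\Big(0,\ \frac{\Sigma^{-1}}{\operatorname{eff}(\psi_0,F)\,I(F)}\Big),\qquad\text{with }\operatorname{eff}(\psi_0,F)\ge1-\eta.$$

*(b) If $I(F)=\infty$ and $F$ has a bounded density and finite variance, then $\sqrt n(\hat\beta_n-\beta_0)\to0$ in probability.*

*In both cases $\hat\beta_n$ exists with probability tending to one.*

Part (b) covers the exponential errors in Example 2 of Croux, Rousseeuw and Van Bael (1996).

## 5 THE PRICE OF UNIFORM EFFICIENCY

We now consider general objective functionals, which need not be equivariant or monotone. We identify a random variable with its distribution. Let $\mathcal N$ be the set of distributions of $X+aZ$, where $a>0$, $EX^2<\infty$, and $Z$ is standard normal and independent of $X$. All of these have finite information.

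**Definition:** A functional $s$ is *smooth* if for each $F\in\mathcal N$ there is a score $\psi_F\in L^2(F)$ with the following property. Let $X,V$ be square integrable, let $Z$ be standard normal and independent of $(X,V)$, and put $Y=X+tV+aZ$. Then $s(Y)$ is continuously differentiable in $(t,a)\in\mathbb R\times(0,\infty)$, and
$$\partial_ts(Y)=E[\psi_Y(Y)V],\qquad\partial_as(Y)=E[\psi_Y(Y)Z].$$
A smooth $s$ is *$(1-\eta)$-efficient* if $\psi_F\ne0$ and $\operatorname{eff}(\psi_F,F)\ge1-\eta$ for all $F\in\mathcal N$.

This is the usual first-order expansion under small displacements of the residuals. For example, $s(F)=\int\rho\,dF$ with bounded $\rho''$ is smooth with score $\rho'$. We write $h$ for differential entropy.

**Lemma 3.** *The entropy $h$ is smooth with score $\ell$. The scale $S_0$ is smooth with score $\psi_0$.*

The central step is that a nearly efficient objective function must rank distributions almost as entropy does, over a range that can be quantified.

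**Lemma 4.** *For each $0<\lambda<1$ there is a $c_\lambda>0$ with the following property. Let $s$ be smooth and $(1-\eta)$-efficient, with $0\le\eta\le1/2$. Let*
$$F=\lambda N(0,u^2)+(1-\lambda)N(0,v^2),\qquad0<u\le v,\qquad\sqrt\eta\,(v/u)^\lambda\le c_\lambda.$$
*Then $s(F)=s(N(0,a^2))$ for some $a$ with $\frac12\le a/(u^\lambda v^{1-\lambda})\le4$.*

The proof travels from $F$ to a normal distribution inside a level set of $s$. Shrinking the wide component directly would require $\sqrt\eta\,v/u$ to be small. Instead we round the distribution to coarser and coarser dyadic grids while adding noise, and this yields the exponent $\lambda$.

**Theorem 4.** *For each $0<\varepsilon<1/2$ there are $c>0$ and $\eta_0>0$, depending only on $\varepsilon$, such that every smooth $(1-\eta)$-efficient $s$ with $0<\eta\le\eta_0$ satisfies*
$$B_\varepsilon(s)\ge c\,\eta^{-1/(2-2\varepsilon)}$$
*at the gaussian model. If $s$ is smooth and $1$-efficient, then $B_\varepsilon(s)=\infty$ there for every $\varepsilon>0$.*

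Together with Theorem 2 and Lemmas 2 and 3, this gives the order of the trade-off.

**Corollary.** *At the gaussian model, for fixed $0<\varepsilon<1/2$ and $\eta\downarrow0$,*
$$\inf\{B_\varepsilon(s):s\text{ smooth and }(1-\eta)\text{-efficient}\}\ \asymp\ \eta^{-1/(2-2\varepsilon)},$$
*with constants depending only on $\varepsilon$. The noise tolerance scale attains this order for all $\varepsilon$ simultaneously.*

## 6 DISCUSSION

A 50% breakdown point, validity at asymmetric errors and nearly full efficiency are compatible within the class (1.1). The conflict appears in the height of the maxbias curve. The exponent in the Corollary exceeds $1/2$ for every $\varepsilon>0$, however small.

Theorem 4 concerns the minimization of one smooth functional of the residual distribution, with efficiency defined by (4.1). Two-stage procedures can escape it. Take any adaptive estimator (Bickel 1982) and project it onto the ball of radius $n^{-1/4}$ around the LNT with $\eta=1/2$. By Theorem 3 the projection is inactive at the model with probability tending to one, and under contamination the result obeys the bound of Theorem 2. Theorem 4 therefore separates one-stage from two-stage methods. This supports the use of a scale minimizer as an initial estimator, as recommended by Croux, Rousseeuw and Van Bael (1996).

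The lower bound on the limiting efficiency in Theorem 3 is uniform in $F$, but the convergence is proved for each fixed $F$. Our constants are not optimized, and we make no claim about efficiency at moderate sample sizes or about computation time.

## Appendix A Proofs of Section 2

For $\kappa>0$ put
$$\Lambda(z)=(z+\kappa)\log(1+z/\kappa)-z,\qquad A(F,\tau,\kappa)=\int\Lambda(f_\tau).$$
Then $\Lambda(0)=0$, $\Lambda'(z)=\log(1+z/\kappa)$ and $\Lambda''(z)=1/(z+\kappa)$. Since $\partial_\tau f_\tau=\tau f_\tau''$, an integration by parts gives $\partial_\tau A=-\tau J$. Hence, for $\delta>0$,
$$D_\delta(F,\sigma)=A(F,\delta\sigma,\delta/\sigma)-A(F,\sigma,\delta/\sigma).\tag{A.1}$$
With $\chi_F$ the characteristic function of $F$, we also have
$$P(F,\sigma)=E|\chi_F(Z/\sigma)|^2=\sqrt{2\pi}\,\sigma\int f_{\sigma/\sqrt2}^2\,.\tag{A.2}$$

**Proof of Lemma 1.** Part (a) follows from (A.2) and from Jensen's inequality for the convex function $(a,b)\mapsto a^2/(b+\kappa)$. Part (b) follows from $J\le I(F*\phi_\tau)$ and the inequality $1/I(F*\phi_\tau)\ge1/I(F)+\tau^2$ of Stam (1959). Part (d) holds because $m$ is nonincreasing in $\sigma$.

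For (c), first let $\delta>0$ and $\kappa=\delta/\sigma$. For $a,b\ge0$,
$$0\le\Lambda(a+b)-\Lambda(a)-\Lambda(b)\le\int_0^a\!\!\int_0^b\frac{ds\,dt}{s+t}\le(a+b)\log2 .$$
By Jensen's inequality, $\int\Lambda((1-\lambda)f_{2,\tau})$ is nonincreasing in $\tau$. So (A.1) gives
$$D_\delta(F,\sigma)\ge\int\Lambda(\lambda f_{1,\delta\sigma})-\int\Lambda(\lambda f_{1,\sigma})-\log2 .$$
Use $\Lambda(z)\ge z\log(z/\kappa)-z$ and the maximum entropy property of the normal distribution. The first integral is then at least
$$\lambda\big[\log(\lambda\sigma/\delta)-1-\tfrac12\log\big(2\pi e(v^2+\delta^2\sigma^2)\big)\big].$$
Since $\Lambda(z)\le z\log(1+z/\kappa)$ and $f_{1,\sigma}\le0.4/\sigma$, the second integral is at most $\lambda\log(1.4/\delta)$. Therefore
$$D_\delta(F,\sigma)\ge\lambda\log\frac{\sigma}{v+\delta\sigma}-4 .$$
Because $\delta e^{(R+5)/\lambda}\le1/2$, the right side is at least $R+1$ when $\sigma>2ve^{(R+5)/\lambda}$. The case $\delta=0$ follows from $D_0\ge D_\delta$.

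Finally, $P(F,\sigma)\ge\lambda^2(1-v^2/\sigma^2)\ge1/4$ when $\sigma>2\lambda v/\sqrt{4\lambda^2-1}$. $\square$

**Proof of Theorem 1.** By Lemma 1(c) and dominated convergence, $s_n$ is continuous. Applying Lemma 1(c) to the shortest half, with $\lambda=h_p/n$, gives
$$n^{-2}s_{\rm LMS}\le s_n\le C_ns_{\rm LMS}.$$
We now argue as in Croux, Rousseeuw and Van Bael (1996, Lemma 2). Replace at most $n-h_p=[(n-p)/2]$ observations, and let $M=\max|y_i|$ over the original sample. At $\beta=0$ we have $s_n\le C_nM$.

For any $\beta$, the shortest half contains at least $2h_p-n\ge p$ original observations. Their carriers are affinely independent, so
$$|\beta|\le C\big(M+s_{\rm LMS}(r(\beta))\big)\le C\big(M+n^2s_n(r(\beta))\big),$$
where $C$ depends only on the original carriers. Thus minimizers exist and satisfy $|\beta|\le CM(1+n^2C_n)$.

The reverse inequality is the standard equivariance argument. Let $g(x)=u^tx+c$, with $u\ne0$, vanish at $p-1$ carriers. Split the other observations into two groups of size at most $[(n-p)/2]+1$. Either add $tg(x_i)$ to the responses of the first group, or subtract it from those of the second. The two resulting sets of minimizers differ by the shift $tu$, and $t$ is arbitrary. $\square$

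## Appendix B Proofs of Section 3

Let $F_{n,\beta}$ be the empirical distribution of the $r_i(\beta)$ in a sample from $K$, and put
$$\Delta_n=\sup_\beta\|F_{n,\beta}-F_{K,\beta}\|_\infty .$$
Halfspaces form a Vapnik–Chervonenkis class, so $\Delta_n\to0$ almost surely and $\Delta_n=O_P(n^{-1/2})$ (van der Vaart and Wellner 1996). Since $k_\sigma$ has total variation 2,
$$|P(\tilde F,\sigma)-P(F,\sigma)|\le4\|\tilde F-F\|_\infty.\tag{B.1}$$

**Proof of Theorem 2.** Choose $\gamma>0$ with $q:=(1-\varepsilon)\gamma+\varepsilon<1/2$. Under $G$, the function $u\mapsto P(u^tx,\sigma)$ is continuous on the unit sphere and decreases to zero as $\sigma\downarrow0$. By Dini's theorem there is a $c>0$ with $P(u^tx,c)\le\gamma^2$ for all unit vectors $u$. For standard normal carriers $c$ does not depend on $p$.

By Lemma 1(a), $P(F_{K_0,\beta},c|\beta|)\le\gamma^2$ for $\beta\ne0$. By (A.2), $\sqrt P$ is convex in $F$, so $\sqrt{P(F_{K,\beta},c|\beta|)}\le q$ for all $K\in V_\varepsilon$. Lemma 1(d) now yields
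$$S_0(F_{K,\beta})\ge W(F_{K,\beta})\ge c(1-4q^2)^{5/4}|\beta|.\tag{B.2}$$
On the other hand, Lemma 1(c) with $\lambda=1-\varepsilon$, together with $e^R\le132\,\eta^{-1/2}$, gives
$$S_0(F_{K,0})\le C_\varepsilon\,v\,\eta^{-1/(2-2\varepsilon)}.\tag{B.3}$$
These two inequalities bound every minimizing sequence.

By (B.1), almost surely for large $n$, the lower bound in (B.2) holds for $W(F_{n,\beta})$ and all $\beta$, with half the constant. The fraction of uncontaminated observations tends to $1-\varepsilon$, and the variance of their responses tends to $v^2$. Also $s_{\rm LMS}(y_1,\dots,y_n)$ stays bounded. Hence $\limsup_ns_n(y_1,\dots,y_n)$ obeys the bound in (B.3), and the assertion on $\hat\beta_n$ follows. $\square$

## Appendix C Proofs of Section 4

Let $F$ satisfy (F). Choose a bounded interval of $F$-probability at least $7/8$. It has probability at least $3/4$ under every $\tilde F$ with $\|\tilde F-F\|_\infty\le1/16$. By Lemma 1(c) there is a $\sigma^*$ beyond which both integrands in (1.3) vanish, for all these $\tilde F$ and all admissible $\delta$.

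The function $D_0(F,\cdot)$ is continuous and increases from 0, so there is a $\sigma_*>0$ with $D_0(F,\sigma_*)=R$. Since $D_\delta\le D_0$, we have $U_\delta(F)\ge\sigma_*$, and $\mu_\delta$ is carried by $[\sigma_*,\sigma^*]$. As $\delta\downarrow0$ the density of $\mu_\delta$ converges boundedly to that of $\mu_0$. Also $W(F)>0$, because $P(F,\sigma)\to0$ as $\sigma\downarrow0$.

Write $|\mu_0|$ for the total mass of $\mu_0$. By Lemma 1(b), $\sigma\,\partial_\sigma D_0\le1$. Integration by parts gives
$$U_0^4=\int-w'(D_0-R)\,(\partial_\sigma D_0)\,\sigma^4d\sigma\le U_0^3|\mu_0|,\qquad\text{so}\quad|\mu_0|\ge\sigma_*.\tag{C.1}$$
We have $|\zeta_\sigma|\le2e^{-1/2}/\sigma$, and $m\le\min\{1,(W/\sigma)^{4/5}\}$ by Lemma 1(d). Therefore
$$|\psi^W|\le40e^{-1/2}\int_0^\infty\min(1,t^{-16/5})\,t^2dt=40e^{-1/2}\cdot\tfrac{16}3<130.\tag{C.2}$$
Finally, Jensen's inequality and Fubini's theorem give, for $\tau>0$,
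$$\|\ell_{\tau,\kappa}\|^2\le J(F,\tau,\kappa)\le\tau^{-2},\qquad\int\ell_{\tau,\kappa}'\,dF=J(F,\tau,\kappa)\quad(\kappa>0).\tag{C.3}$$
The first statement in (C.3) also holds for $\kappa=0$.

**Proof of Lemma 2.** By (4.2) and (C.1)–(C.3),
$$\Big\|\frac{\psi_0}{|\mu_0|}-\ell\Big\|\le\frac1{\sigma_*}+\frac{130}{\sigma_*}.$$
Lemma 1(b) gives $\sigma_*^2I(F)\ge e^{2R}-1=131^2/\eta$. So the right side is at most $\sqrt\eta\,\|\ell\|$. The angle between $\psi_0$ and $\ell$ is therefore acute, and its sine is at most $\sqrt\eta$. $\square$

In the rest of this appendix $\delta=\delta_n$. The letter $M$ denotes numbers of the form $C\delta_n^{-C}$, where $C$ does not depend on $n$ and may change from line to line. Thus $M=n^{o(1)}$. For $r\in\mathbb R^n$ with empirical distribution $\tilde F$, write $S(r)=S_\delta(\tilde F)$.

**Lemma 5.** *(a) For any two distributions, $|D_\delta(\tilde F,\sigma)-D_\delta(F,\sigma)|\le2\delta^{-2}\|\tilde F-F\|_\infty$.*

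*(b) Let $F$ satisfy (F). Then $|\psi_\delta|+|\psi_\delta'|\le M$. If $n$ is large and $\Delta:=\|\tilde F-F\|_\infty\le n^{-1/6}$, then $|S(r)-S_\delta(F)|\le M\Delta$, the function $S$ is $C^3$ near $r$, and*
$$\Big|\frac{d^k}{du^k}S(r+ua)\Big|_{u=0}\le\frac Mn\sum_i|a_i|^k\qquad(a\in\mathbb R^n,\ k=1,2,3),\tag{C.4}$$
$$|n\,\partial_iS(r)-\psi_\delta(r_i)|+|n\,\partial_i^2S(r)-\psi_\delta'(r_i)|\le M(\Delta+1/n).\tag{C.5}$$

**Proof.** In (A.1) we have $\kappa=\delta/\sigma$ and $\tau\in\{\delta\sigma,\sigma\}$. Hence $1/(\tau\kappa)\le\delta^{-2}$ and $1/\tau\le1/(\delta\sigma)$.

(a) Along the mixtures $\bar F$ of $F$ and $\tilde F$, the derivative of $A$ is $\int\Lambda'(\bar f_\tau)*\phi_\tau\,d(\tilde F-F)$. The integrand has total variation at most $\int|\bar f_\tau'|/\kappa\le1/(\tau\kappa)$. Integration by parts gives (a).

(b) We first treat $A$. Along $r+ua$, the $k$-th derivative of $\tilde f_\tau(t)$ with respect to $u$ is
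$$n^{-1}\sum_i(-a_i)^k\phi_\tau^{(k)}(t-r_i).$$
Its $L^1$ norm is at most $C\tau^{-k}n^{-1}\sum|a_i|^k$, and its supremum obeys the same bound with an extra factor $1/\tau$. Also $\Lambda'(\tilde f_\tau)\le1/(\tau\kappa)$, $\Lambda''\le1/\kappa$ and $|\Lambda'''|\le1/\kappa^2$. The chain rule and Hölder's inequality give (C.4) for $A$, with $M\sigma^{-k}$ in place of $M$.

Let $\tilde\ell_{\tau,\kappa}$ be computed from $\tilde F$. Direct differentiation gives
$$n\,\partial_iA=-\tilde\ell_{\tau,\kappa}(r_i),\qquad n\,\partial_i^2A=-\tilde\ell_{\tau,\kappa}'(r_i)+\frac1n\int\frac{\phi_\tau'(t-r_i)^2}{\tilde f_\tau(t)+\kappa}\,dt,$$
and the last term is at most $M\sigma^{-2}/n$. We have $|\tilde f_\tau-f_\tau|\le\Delta/\tau$ and $|\tilde f_\tau'-f_\tau'|\le\Delta/\tau^2$. Since the denominators are at least $\kappa$, it follows for $j=0,1$ that
$$|\ell_{\tau,\kappa}^{(j)}|\le M\sigma^{-j-1},\qquad|\tilde\ell_{\tau,\kappa}^{(j)}-\ell_{\tau,\kappa}^{(j)}|\le M\sigma^{-j-1}\Delta .$$
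By (A.2) the same estimates hold for $P$, with $z^2$ in place of $\Lambda(z)$ and $\zeta_\sigma$ in place of $-\ell_{\tau,\kappa}$.

Now compose with $w(\cdot-R)$ and with $(1-4\,\cdot)_+^5$. Both have three bounded continuous derivatives on the relevant range. The additional terms in $\partial_i^2$ are products of two first derivatives, so they are at most $M\sigma^{-2}/n^2$. By (a) and (B.1), replacing $\tilde F$ by $F$ changes the coefficients in the chain rule by at most $M\Delta$.

Next integrate against $4\sigma^3d\sigma$ over $(0,\sigma^*]$. This is allowed because no power worse than $\sigma^{-3}$ occurs. In particular, $U_\delta^4$ and $W^4$ differ from their values at $F$ by at most $M\Delta=o(1)$, so they are bounded away from zero. Taking fourth roots therefore preserves all the estimates, and the chain rule produces (4.2). $\square$

**Proof of Theorem 3.** Condition (F) also holds in case (b). Indeed, de Bruijn's identity gives
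$$D_0(F,1)=\lim_{\tau\downarrow0}\big(h(f_1)-h(f_\tau)\big)\le h(f_1)+\log\sup f<\infty .$$
By equivariance and shift invariance we may assume $\beta_0=0$ and $Ex=0$. Put $Q(\beta)=S(r(\beta))$. Statements about the sample below hold with probability tending to one.

*Step 1: localization.* We use a Fourier argument of the kind used by Fan, Hu, Wu and Zhou (2016). Choose $\sigma_0\le\sigma^*$ with $m(F,\sigma_0)\ge1/2$, and choose $\omega_0>0$ with $|\chi_F|^2\ge1/2$ on $[-\omega_0,\omega_0]$. Let $x'$ be an independent copy of $x$. For $\sigma\in[\sigma_0/2,\sigma_0]$, (A.2) gives
$$\begin{aligned}P(F,\sigma)-P(F_{K_0,\beta},\sigma)&\ge c\int_{-\omega_0}^{\omega_0}E\big[1-\cos(\omega\beta^t(x-x'))\big]d\omega\\&\ge c'E\min\{(\beta^t(x-x'))^2,1\}\ \ge\ c''\min(|\beta|^2,1).\end{aligned}$$
The last step uses the nonsingularity of $\Sigma$ and the compactness of the unit sphere.

Restrict the integrals (1.3) to $(0,\sigma^*]$ and apply Lemma 1(a), Lemma 5(a) and (B.1). For all $\beta$ we obtain
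$$U_\delta(F_{n,\beta})^4\ge U_\delta(F)^4-M\Delta_n,\qquad W(F_{n,\beta})^4\ge W(F)^4+c\min(|\beta|^2,1)-M\Delta_n.$$
Also $Q(0)\le S_\delta(F)+M\Delta_n$. Hence
$$Q(\beta)-Q(0)\ge c\min(|\beta|^2,1)-M\Delta_n .$$
Since $s_{\rm LMS}(r(0))=O_P(1)$, the global minimizers of (1.4) exist and lie in the ball $\mathcal B=\{|\beta|\le n^{-1/5}\}$. On $\mathcal B$,
$$\|F_{n,\beta}-F\|_\infty\le\Delta_n+(\sup f)\,E|\beta^tx|\le n^{-1/6},$$
so Lemma 5(b) applies there.

*Step 2: expansion.* Put $a_n=\int\psi_\delta'\,dF$ and $b_n=\|\psi_\delta\|^2$. Let $(g_i)$ and $(H_{ij})$ be the gradient and Hessian of $S$ at $(e_1,\dots,e_n)$. They are independent of the carriers, and
$$\nabla Q(0)=-\sum_ig_ix_i,\qquad\nabla^2Q(0)=\sum_{i,j}H_{ij}x_ix_j^t .$$
By (C.5) and Chebyshev's inequality,
$$\sum_iH_{ii}=a_n+o_P(1),\qquad n\sum_ig_i^2=b_n+o_P(1).$$
By (C.4), each $|g_i|$ and the operator norm of $(H_{ij})$ are at most $M/n$.

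Given the errors, $\nabla^2Q(0)$ has mean $(\sum H_{ii})\Sigma$, and its entries have variance at most $C\sum H_{ij}^2\le CM^2/n$. The third derivatives of $Q$ on $\mathcal B$ are bounded by $Mn^{-1}\sum|x_i|^3$. Consequently
$$\sup_{\beta\in\mathcal B}|\nabla^2Q(\beta)-a_n\Sigma|=o_P(1).$$

Step 3 will show that $\liminf a_n>0$. So $Q$ is strongly convex on $\mathcal B$. Since $\nabla Q(0)=O_P(Mn^{-1/2})$, its minimizer $\tilde\beta$ on $\mathcal B$ is interior, and
$$\sqrt n\,\tilde\beta=(a_n\Sigma+o_P(1))^{-1}\sum_i\sqrt n\,g_ix_i.\tag{C.6}$$
Moreover $Q(\hat\beta_n)\le Q(\tilde\beta)+n^{-2}s_{\rm LMS}(r(\tilde\beta))=Q(\tilde\beta)+O_P(n^{-2})$. Strong convexity gives $\hat\beta_n-\tilde\beta=O_P(1/n)$.

*Step 3: the limits of $a_n$ and $b_n$.* Fix $\sigma$, and put $\tau=\delta\sigma$, $\kappa=\delta/\sigma$ and $J_n(\sigma)=J(F,\tau,\kappa)$. For any compactly supported $C^1$ function $\xi$, the Cauchy–Schwarz inequality gives
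$$\Big(\int\xi'f_\tau\Big)^2\le J_n(\sigma)\int\xi^2(f_\tau+\kappa).$$
Now $I(F)=\sup_\xi(\int\xi'dF)^2/\int\xi^2dF$, whether finite or not (Huber 1981, Theorem 4.2). Together with Lemma 1(b), this shows that $J_n(\sigma)\to I(F)$.

In case (a), integration by parts and (C.3) give $\int\ell_{\tau,\kappa}\ell\,dF=J_n(\sigma)$. Hence
$$\|\ell_{\tau,\kappa}-\ell\|^2\le I(F)-J_n(\sigma)\to0 .$$
By Jensen's inequality and dominated convergence,
$$\|\ell_{\sigma,\kappa}-\ell_{\sigma,0}\|^2\le\int\frac{f_\sigma'^2}{f_\sigma}\Big(\frac{\kappa}{f_\sigma+\kappa}\Big)^2\to0 .$$
Dominated convergence in (4.2) now shows that $\psi_\delta\to\psi_0$ in $L^2(F)$. Thus $b_n\to\|\psi_0\|^2$ and $a_n=\int\psi_\delta\ell\,dF\to\int\psi_0\ell\,dF>0$. Since $\max_i\sqrt n|g_i|\to0$, Lindeberg's theorem applies to the sum in (C.6) conditionally on the errors. With Lemma 2 this proves (a).

In case (b), Fatou's lemma and (C.1) give $L_n:=\int J_n\,d\mu_\delta\to\infty$. The function $\psi^W$ and its derivative are bounded. So (C.3) gives $a_n=L_n+O(1)$ and $b_n=O(L_n)$. Hence (C.6) is $O_P(L_n^{-1/2})$, which proves (b). $\square$

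## Appendix D Proofs of Section 5

For $Y=X+tV+aZ$ with density $f$, gaussian integration by parts gives $E[Z\mid Y]=a\ell(Y)$. In particular
$$E[\psi(Y)Z]=a\,E[\psi(Y)\ell(Y)],\qquad I(Y)\le a^{-2}.\tag{D.1}$$
The first half of Lemma 3 is classical. It is the starting point of the view of $\ell$ as the gradient of entropy under transport (Otto and Villani 2000), which also underlies our proof of Lemma 4. We include the short verification.

**Proof of Lemma 3.** Put $X_t=X+tV$ and $g(y)=E[V\phi_a(y-X_t)]$, so that $\partial_tf=-g'$. Then
$$\partial_t\int\Lambda(f)=\int\frac{f'g}{f+\kappa},\qquad\partial_a\int\Lambda(f)=-a\int\frac{f'^2}{f+\kappa}.$$
As $\kappa\downarrow0$ we have $\int\Lambda(f)+\log\kappa+1\to-h(Y)$. By the Cauchy–Schwarz inequality,
$$\frac{f'(y)^2+g(y)^2}{f(y)}\le E\Big[\Big(\frac{(y-X_t)^2}{a^4}+V^2\Big)\phi_a(y-X_t)\Big].$$
The right side is continuous in $(t,a)$, and so is its integral $a^{-2}+EV^2$. We may therefore let $\kappa\downarrow0$ in the integrated form of the two derivative formulas. The limiting derivatives are continuous by the generalized dominated convergence theorem. This gives
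$$\partial_th=E[\ell(Y)V],\qquad\partial_ah=aI(Y)=E[\ell(Y)Z].$$

It follows that $D_0(Y,\sigma)=h(Y+\sigma Z')-h(Y)$, where $Z'$ is another independent standard normal variable. This functional is smooth with score $\ell_{\sigma,0}-\ell$, whose norm is at most $2/a$. The functional $P(\cdot,\sigma)$ is smooth with score $\zeta_\sigma$, which is bounded by $2/\sigma$. By Lemma 1(c), the range of integration in (1.3) is bounded locally uniformly in $(t,a)$. Since $U_0$ and $W$ are positive on $\mathcal N$, differentiation under the integral signs gives the score $\psi_0$. $\square$

**Proof of Lemma 4.** Replacing $s(Y)$ by $s(uY)$ preserves the hypotheses, so assume $u=1$. Put $\theta=\sqrt{2\eta}$.

*Step 1: entropy along a level curve.* At each $Y=X+tV+aZ$, efficiency allows us to write $\psi_Y=c(\ell+\rho)$, where $c\ne0$, $\rho\perp\ell$ and
$$\|\rho\|^2\le\frac{\eta}{1-\eta}\,I(Y)\le\frac{\theta^2}{a^2}.$$
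By (D.1), $\partial_as=c\,aI(Y)\ne0$. So each level set of $s$ is locally a $C^1$ curve $a(t)$, with
$$a'(t)=-\frac{E[(\ell+\rho)(Y)V]}{aI(Y)} .$$
By Lemma 3, along this curve
$$\Big|\frac{d}{dt}h(Y)\Big|=\big|E[\ell(Y)V]+aI(Y)\,a'(t)\big|=|E[\rho(Y)V]|\le\frac{\theta\,(EV^2)^{1/2}}{a(t)}.\tag{D.2}$$

*Step 2: the path.* Write $F$ as the distribution of $X+Z$, with $X=\xi\sqrt{v^2-1}\,Z'$. Here $\xi$, $Z$ and $Z'$ are independent, and $\xi$ is Bernoulli with mean $1-\lambda$. Conditioning on $\xi$ shows that
$$0\le h(F)-h(Z)-(1-\lambda)\log v\le\log2.\tag{D.3}$$

Let $k=\lceil\log_2v\rceil$. For $0\le j\le k$, let $X_j$ be $X$ rounded towards zero to a multiple of $2^j$. Put $X_{-1}=X$ and $X_{k+1}=0$. Then $|X_0-X_{-1}|\le1$. For $0\le j\le k$, the variable $X_{j+1}$ is a function of $X_j$, and $E(X_{j+1}-X_j)^2\le4^j$.

An integer-valued variable $N$ has discrete entropy $H(N)\le\frac12\log(2\pi e(EN^2+\frac1{12}))$, as one sees by adding an independent uniform variable. Apply this to $X_j/2^j$ given $\xi=1$, and use $v/2^j>1/2$. This gives
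$$H(\xi,X_j)\le(1-\lambda)\log(v/2^j)+3,\qquad0\le j\le k.\tag{D.4}$$

For $j=-1,0,\dots,k$ in turn we follow
$$Y=X_j+t(X_{j+1}-X_j)+a(t)Z,\qquad0\le t\le1,$$
keeping $s(Y)=s(F)$. We start from $a=1$, and each segment starts with the value of $a$ reached by the previous one.

*Step 3: bounds on the noise level.* Consider any initial part of this path on which $|h(Y)-h(F)|\le1$. Since $h(Y)\ge h(Z)+\log a$, the noise level $a$ is bounded above there.

On a segment with $j\ge0$, the variable $Y-aZ$ is a function of $X_j$. Hence
$$h(Y)\le H(X_j)+h(Z)+\log a .$$
By (D.3) and (D.4), this forces $a\ge e^{-4}2^{(1-\lambda)j}$. By (D.2), the entropy changes by at most $e^4\theta\,2^{\lambda j}$ on this segment.

On the segment $j=-1$ we condition on $(\xi,X_0)$. If $\xi=0$ then $Y=aZ$. If $\xi=1$ then the conditional variance of $Y$ is at most $1+a^2$. Hence
$$h(Y)\le H(\xi,X_0)+h(Z)+\lambda\log a+\tfrac{1-\lambda}2\log(1+a^2).$$
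By (D.3) and (D.4), this forces $a\ge e^{-5/\lambda}$. So the entropy changes by at most $\theta e^{5/\lambda}$ on this segment.

Summing over the segments and using $2^k<2v$, we find
$$|h(Y)-h(F)|\le\theta\Big(e^{5/\lambda}+e^4\sum_{j=0}^k2^{\lambda j}\Big)\le C_\lambda\,\theta\,v^\lambda .$$
For a sufficiently small $c_\lambda$ this is at most $1/2$.

*Step 4: conclusion.* By continuity, $|h(Y)-h(F)|$ can never reach 1. So $a(t)$ stays in a compact subset of $(0,\infty)$, on which $a'=-\partial_ts/\partial_as$ is bounded. The implicit function theorem therefore continues the curve through all the segments.

At the end $Y=aZ$, with $s(aZ)=s(F)$ and $|h(Z)+\log a-h(F)|\le1/2$. By (D.3),
$$e^{-1/2}\le a/v^{1-\lambda}\le2e^{1/2},$$
which proves the lemma. $\square$

**Proof of Theorem 4.** Take $\eta_0\le1/2$. By Step 1 above, the function $a\mapsto s(N(0,a^2))$ has a continuous derivative that never vanishes. If it is decreasing, then minimizing sequences diverge already at $K_0$, and $B_\varepsilon(s)=\infty$. So assume that it is strictly increasing.

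Let $b\ge2$ satisfy
$$64\sqrt\eta\;b^{1-\varepsilon}\le\min(c_\varepsilon,c_{1-\varepsilon}),\tag{D.5}$$
and define $z\in(0,1)$ by $z^\varepsilon=b^{2\varepsilon-1}/32$. Choose $\beta^*$ with $|\beta^*|=b$. Under $K^*$ let $x$ be standard normal and let $y=\beta^{*t}x+zZ$. For $K=(1-\varepsilon)K_0+\varepsilon K^*$,
$$F_{K,\beta}=(1-\varepsilon)\,N(0,1+|\beta|^2)+\varepsilon\,N(0,z^2+|\beta-\beta^*|^2).$$

At $\beta=\beta^*$ we apply Lemma 4 with $\lambda=\varepsilon$, $u=z$ and $v=\sqrt{1+b^2}\le2b$. Its hypothesis holds by (D.5), because $(v/u)^\varepsilon\le64\,b^{1-\varepsilon}$. Thus $s(F_{K,\beta^*})=s(N(0,a^2))$ with
$$a\le4z^\varepsilon(2b)^{1-\varepsilon}\le b^\varepsilon/4 .$$

For $|\beta|\le b/4$ we apply Lemma 4 with $\lambda=1-\varepsilon$, $u^2=1+|\beta|^2$ and $v^2=z^2+|\beta-\beta^*|^2$. Here $1\le u\le3b/4\le v\le2b$, so (D.5) again implies the hypothesis. Thus $s(F_{K,\beta})=s(N(0,a^2))$ with
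$$a\ge\tfrac12(3b/4)^\varepsilon\ge b^\varepsilon/3 .$$

The infimum of $s(F_{K,\beta})$ over $|\beta|\le b/4$ is therefore strictly larger than $s(F_{K,\beta^*})$. Hence $B_\varepsilon(s)\ge b/4$.

If $\eta>0$, choose $b$ to give equality in (D.5). This $b$ is a constant multiple of $\eta^{-1/(2-2\varepsilon)}$, and it is at least 2 when $\eta_0$ is small enough. If $\eta=0$, then $b$ may be arbitrarily large. $\square$
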